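# A NOTE ON THE STRONG CONVERGENCE OF A KERNEL REGRESSION ESTIMATOR UNDER AN ARBITRARY DESIGN SEQUENCE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the Gasser–Müller estimator $g_n$ of a continuous regression function on $[0,1]$, with a bounded compactly supported kernel and i.i.d. centred integrable errors. The design is an arbitrary sequence, and the bandwidths $a_n$ are only required to decrease to zero. We give an integral test for $g_n(x)\to g(x)$ a.s. at an interior point, and show that the integral cannot be replaced by a weaker growth condition. For unimodal kernels and each $p\ge1$, we characterize the designs and bandwidths for which a finite $p$-th moment suffices. When the largest spacing is $O(1/n)$, strong consistency holds at almost every point if $p>1$ and $na_n\ge c(\log n)^{1/(p-1)}$, a sharp rate, or if $p=1$ and $a_n=n^{-d}$ with $0<d<1$. It holds at every interior point if the smallest spacing is also of order $1/n$.

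*Key Words:* Nonparametric regression, Gasser–Müller estimator, strong consistency, counting function.

---

Let observations be taken one after another from the model

$$Y_j=g(t_j)+e_j,\qquad j=1,2,\dots, \tag{1}$$

where $t_1,t_2,\dots$ is a fixed sequence of distinct points of $[0,1]$. The errors are independent copies of a variable $e$ with $E|e|<\infty$, $Ee=0$ and $P(e\neq0)>0$.

Arrange $t_1,\dots,t_n$ as $x_1<\dots<x_n$, and put $x_0=0$, $x_{n+1}=1$ and $\delta_n=\max_{1\le i\le n+1}(x_i-x_{i-1})$. If $t_j=x_i$, we call $C_{n,j}=(x_{i-1},x_i]$ the *cell* of $j$ at time $n$. For $j>n$ put $C_{n,j}=\emptyset$. From time $j$ on, the cell of $j$ can only shrink. The estimator of Gasser and Müller [1] and Cheng and Lin [2] is

$$g_n(x)=\sum_{j=1}^nY_j\int_{C_{n,j}}a_n^{-1}k\Big(\frac{x-z}{a_n}\Big)\,dz. \tag{2}$$

Here $a_n$ is a positive nonincreasing sequence tending to $0$, and the kernel satisfies:

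(i) $k$ is a Borel function with $\|k\|=\sup|k|<\infty$;

(ii) $k=0$ outside $[-L,L]$, where $L$ is a positive integer;

(iii) $\int k=1$.

We call $k$ *unimodal* if it is nondecreasing on $(-\infty,0]$, nonincreasing on $[0,\infty)$, and positive near $0$.

Cheng and Lin [2] obtained strong consistency with moments of order at least two. Fang [3] proved it at every $x\in(0,1)$ when $E|e|^p<\infty$, $p>1$, $\delta_n=O(1/n)$ and $a_n=n^{-d}$ with $0<d<1-1/p$. Later results for general weights, such as [4], [5] and [6], likewise require the weights at time $n$ to be small in terms of $n$. For the Nadaraya–Watson estimator with an i.i.d. design, first-moment results at almost every point are given in [7]. The closest model for our criterion is the theorem of Jamison, Orey and Pruitt [8], who characterized the strong law for averages $\sum_{j\le n}b_je_j/\sum_{j\le n}b_j$ by a counting function; see also [9]. In those averages the ratio of two weights never changes, whereas in (2) it changes with both the design and the bandwidth.

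In this note we remove the spacing condition, the power form of the bandwidth and the restriction $p>1$, and replace them by a sharp condition. The counting function is taken from [8]. Bracketing combined with truncation is familiar from empirical process theory [10].

Fix $x$. Let $k^*(u)=\sup_{\lambda\ge1}|k(\lambda u)|$, so that $k^*=k$ for a unimodal kernel. Define

$$w_{n,j}=\int_{C_{n,j}}a_n^{-1}k^*\Big(\frac{x-z}{a_n}\Big)dz,\qquad w_j=\sup_nw_{n,j},$$

$$N(t)=\#\{j:tw_j>1\},\qquad M(\theta)=\sum_jP(w_j|e|>\theta)=E\,N(|e|/\theta).$$

**Theorem.** *Let $g$ be bounded and continuous at $x\in(0,1)$, and let some design point exceed $x$.*

*(a) If*

$$\lim_{n\to\infty}w_{n,j}=0\quad\text{for every }j \tag{3}$$

*and*

$$\int_0^1\log\big(1+M(\theta)\big)\,d\theta<\infty, \tag{4}$$

*then*

$$g_n(x)\to g(x)\quad\text{a.s.} \tag{5}$$

*(b) If $k$ is unimodal and (5) holds, then (3) holds and $M(\theta)<\infty$ for every $\theta>0$.*

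*(c) Let $k$ be unimodal and $p\ge1$. Then (5) holds for every error distribution with $E|e|^p<\infty$ if and only if (3) holds and $N(t)=O(t^p)$ as $t\to\infty$. The "if" part holds for every kernel satisfying (i)–(iii).*

*(d) Let $\Psi:(0,1]\to[1,\infty)$ be nonincreasing with $\int_0^1\log\Psi=\infty$. Take $k=\frac12 1_{[-1,1]}$, $g=0$ and $P(e=\pm1)=\frac12$. There are a design and bandwidths for which (3) holds and $M\le\Psi$ on $(0,1]$, but $\limsup g_n(x)>0$ a.s.*

By (d), the gap between (a) and (b) cannot be narrowed by any weaker bound on the growth of $M$. The gap disappears if $P(|e|>t/2)\le CP(|e|>t)$ for all $t$, as for Student errors. Then $M(\theta/2)\le CM(\theta)$, so for a unimodal kernel (5) is equivalent to (3) together with $M(1)<\infty$.

Part (c) is false for general weight matrices. Let the rows run through all averages of half of the errors with indices in $(2^\nu,2^{\nu+1}]$, for $\nu=1,2,\dots$. Then $N(t)=O(t)$, but for errors $\pm1$ the upper limit of the averages is $1$. The proof must therefore use the geometry of the cells.

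In the setting of [3] the theorem gives the following.

**Corollary.** *Let $g$ be continuous on $[0,1]$, $\delta_n=O(1/n)$ and $E|e|^p<\infty$.*

*(a) If $p>1$ and $\liminf na_n/n^{1/p}>0$, then (5) holds at every $x\in(0,1)$.*

*(b) Suppose that either $p>1$ and $\liminf na_n/(\log n)^{1/(p-1)}>0$, or $p=1$ and $a_n=n^{-d}$ with $0<d<1$. Then (5) holds at almost every $x$. It holds at every $x\in(0,1)$ if also $\min_{2\le i\le n}(x_i-x_{i-1})\ge c/n$ for some $c>0$ and all $n\ge2$.*

*(c) Let $p>1$, let $k$ be unimodal, and let $na_n$ increase to $\infty$. If the bandwidth condition in (a) fails, then (5) fails at $x=\frac12$ for some design with $\delta_n=O(1/n)$ and some errors with $E|e|^p<\infty$. If the bandwidth condition in (b) fails, then (5) fails at every $x\in(0,1)$ for some design with all spacings of order $1/n$ and some errors with $E|e|^p<\infty$.*

Part (a) is the theorem of [3] with the endpoint $d=1-1/p$ included; we do not claim this endpoint as new. The gain is in (b). With a finite variance, for example, the requirement $na_n\ge n^{1/2+\varepsilon}$ becomes $na_n\ge c\log n$.

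Below, $C$ and $c$ denote positive constants that may change from line to line.

**Proof of the Theorem, part (a).** Since $M$ is nonincreasing, (4) implies $M(\theta)<\infty$ for all $\theta>0$. As $P(e\ne0)>0$, it follows that $w_j\to0$. Together with (3), this gives $\max_jw_{n,j}\to0$. Also $\sum_jw_{n,j}\le B$, where $B=\int k^*$.

Write $k=\sigma k^*$, where $|\sigma|\le1$ and $\sigma=0$ wherever $k^*=0$. Put

$$\kappa_n(z)=k^*\Big(\frac{x-z}{a_n}\Big),\qquad \sigma_n(z)=\sigma\Big(\frac{x-z}{a_n}\Big),\qquad H_n=\sum_je_j1_{C_{n,j}}.$$

For each $z$, $\kappa_n(z)$ is nonincreasing in $n$. Define the integer $l=l(n)$ by $2^{-l-1}<a_n\le2^{-l}$.

Fix positive integers $Q$ and $K$. Divide $(x-L2^{-l},x+L2^{-l}]$ into $2LQ$ equal intervals, and let $\bar\sigma_n$ be the average of $\sigma_n$ on each of them, and zero elsewhere. Then

$$\begin{aligned}g_n(x)-g(x)={}&a_n^{-1}\!\int\bar\sigma_n\kappa_nH_n+a_n^{-1}\!\int(\sigma_n-\bar\sigma_n)\kappa_nH_n1_{\{|H_n|>K\}}\\&+a_n^{-1}\!\int(\sigma_n-\bar\sigma_n)\kappa_nH_n1_{\{|H_n|\le K\}}+\big(Eg_n(x)-g(x)\big)\\=:{}&I_1+I_2+I_3+I_4.\end{aligned}\tag{6}$$

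For large $n$ the window $W_n=[x-La_n,x+La_n]$ lies in $(0,x_n]$, so the weights in (2) add up to $1$. At most one cell that meets $W_n$ has its design point outside $W_n$. Hence

$$|I_4|\le B\sup_{W_n}|g-g(x)|+2\sup|g|\,\max_jw_{n,j}\to0. \tag{7}$$

Let $\omega(t)=\sup_{|h|\le t}\int|\sigma(u+h)-\sigma(u)|\,du$, which tends to $0$ with $t$. The intervals of the division have a common length $\Delta<2a_n/Q$. Therefore

$$|I_3|\le\frac{K\|k\|}{a_n\Delta}\int_{|h|\le\Delta}\int|\sigma_n(z+h)-\sigma_n(z)|\,dz\,dh\le2K\|k\|\,\omega(2/Q). \tag{8}$$

To treat $I_1$ and $I_2$, take any nonrandom intervals $J_l$ and put

$$u_{n,j}=2^l\int_{C_{n,j}\cap J_l}\kappa_n(z)\,dz,\qquad l=l(n).$$

We shall prove that, for every Borel function $f$ with $0\le f(y)\le|y|$,

$$\sum_ju_{n,j}\big(f(e_j)-Ef(e)\big)\to0\quad\text{a.s.} \tag{9}$$

Grant this for the moment. Apply it with $f(y)=y^+$ and $f(y)=y^-$, taking for $J_l$ each of the $2LQ$ intervals in turn. Since $Ee=0$ and $a_n^{-1}\le2^{l+1}$, we get $I_1\to0$ a.s. With $f(y)=|y|1_{\{|y|>K\}}$ and $J_l=\mathbb R$ we get

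$$\limsup|I_2|\le4B\,E|e|1_{\{|e|>K\}}\quad\text{a.s.}$$

Combining these with (6)–(8), and letting first $Q\to\infty$ and then $K\to\infty$, yields (5).

It remains to prove (9). We use three properties of the array $u_{n,j}$.

* $0\le u_{n,j}\le w_{n,j}$ and $u_{n,j}\le\|k\|2^l|C_{n,j}|$.
* $u_{n,j}=0$ unless $C_{n,j}$ meets $[x-L2^{-l},x+L2^{-l}]$.
* On each of the finite intervals $\{n:l(n)=l\}$, the sequence $u_{n,j}$ is zero for $n<j$ and nonincreasing for $n\ge j$.

Fix an integer $m\ge1$, and put $\theta=2^{-m}$ and $D=D_m=2^m\big(1+M(2^{-m-1})\big)$. By (4),

$$\sum_m2^{-m}\log D_m<\infty. \tag{10}$$

Call $j$ *marked* if $\theta/2<w_j|e_j|\le\theta$, and let $p_j$ be the probability of this event. Put $\eta_j=f(e_j)1_{\{j\text{ marked}\}}$ and $\pi_j=E\eta_j$. Then

$$w_j\eta_j\le\theta,\qquad w_j\pi_j\le\theta p_j,\qquad 1+\sum_jp_j\le D,\qquad p_j\le2E|e|\,Dw_j. \tag{11}$$

The last bound follows from Markov's inequality and $1/\theta\le D$.

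Let $0<\varepsilon\le1$. We claim that, outside an event of probability at most $C/D$,

$$\Big|\sum_ju_{n,j}(\eta_j-\pi_j)\Big|\le\varepsilon\sum_ju_{n,j}\pi_j+C\varepsilon^{-1}\theta\log D\quad\text{for all }n, \tag{12}$$

where $C$ depends only on $k$, $L$ and $E|e|$. At time $n$, call $j$ *outer* if $|t_j-x|>L2^{-l}$, *inner* if $|t_j-x|\le D^{-6}2^{-l}$, and *middle* otherwise.

*Outer indices.* At most one of these has $u_{n,j}\ne0$. By (11), it contributes at most $\theta$ to each of $\sum u_{n,j}\eta_j$ and $\sum u_{n,j}\pi_j$.

*Inner indices.* The cells of all inner points but the leftmost lie within distance $D^{-6}2^{-l}$ of $x$. Hence

$$\sum_{\text{inner}}u_{n,j}\pi_j\le\theta+2\|k\|E|e|D^{-6}\le C\theta.$$

Outside an event of probability at most $1/D$, there are at most $D^2$ marked indices in all. In that case the indices with $u_{n,j}\le D^{-2}w_j$ contribute at most $\theta$ in total to $\sum u_{n,j}\eta_j$.

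Suppose that at some time $n$ there are four marked inner indices with $u_{n,j}>D^{-2}w_j$. Let $i$ be the largest of the four. Let $i'$ be one whose design point is farthest from $x$, and put $\rho=|t_{i'}-x|$. Then $0<\rho\le D^{-6}2^{-l}$. Among the four, choose $j$ different from $i$, from $i'$, and from the index of the leftmost point. All four points are present at time $i$, and $C_{n,j}\subset C_{i,j}$. Therefore

$$C_{i,j}\subset[x-\rho,x+\rho],\qquad w_j<D^2u_{n,j}\le\|k\|D^{-4}|C_{i,j}|/\rho.$$

Let $G(i,i')$ be the set of all $j\notin\{i,i'\}$ such that $C_{i,j}\subset[x-\rho,x+\rho]$ and $w_j\le\|k\|D^{-4}|C_{i,j}|/\rho$. This set is nonrandom and does not depend on $n$. The cells at time $i$ are disjoint, so $\sum_{G(i,i')}w_j\le2\|k\|D^{-4}$. By (11), $\sum_{G(i,i')}p_j\le CD^{-3}$. By independence, the probability that four such indices exist at any time is at most

$$\sum_{i,i'}P(i\text{ and }i'\text{ marked})\sum_{j\in G(i,i')}p_j\le D^2\cdot CD^{-3}=C/D.$$

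Outside these two exceptional events, $\sum_{\text{inner}}u_{n,j}\eta_j\le4\theta$ for all $n$.

*Middle indices.* Let $v_{n,j}=u_{n,j}$ if $j$ is a middle index at time $n$. Put $v_{n,j}=0$ otherwise, and $v_{0,j}=0$. A given $j$ is a middle index for at most $1+\log_2(LD^6)$ values of $l$. By the third property of $u_{n,j}$, each such value adds at most $2w_j$ to the total variation of $n\mapsto v_{n,j}$. Thus the nondecreasing sequence

$$F(n)=\sum_j\pi_j\sum_{i=1}^n|v_{i,j}-v_{i-1,j}|$$

is bounded by $C\log D\sum_j w_j\pi_j\le C\theta D^2$.

The sets $\{n:h\theta\le F(n)<(h+1)\theta\}$, $h=0,1,\dots$, therefore divide the positive integers into at most $CD^2$ intervals. On one such interval, let $v_j^+$ and $v_j^-$ be the supremum and infimum of $v_{n,j}$. Then

$$0\le v_j^-\le v_j^+\le w_j,\qquad\sum_j\pi_j(v_j^+-v_j^-)\le\theta. \tag{13}$$

Each of the sums $S^\pm=\sum_jv_j^\pm\eta_j$ has finite mean and independent terms in $[0,\theta]$. For such a sum $S$ and $|s|\le1$, convexity gives

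$$E\exp\{s(S-ES)/\theta\}\le\exp\{(\exp(s)-1-s)ES/\theta\}\le\exp\{s^2ES/\theta\}.$$

Taking $s=\pm\varepsilon$, we obtain

$$P\big(|S-ES|>\varepsilon ES+3\varepsilon^{-1}\theta\log D\big)\le2D^{-3}.$$

With probability at least $1-C/D$, none of these deviations occurs, on any interval, for either $S^+$ or $S^-$. Since $S^-\le\sum_jv_{n,j}\eta_j\le S^+$ on the corresponding interval, (13) then gives

$$\Big|\sum_jv_{n,j}(\eta_j-\pi_j)\Big|\le\varepsilon\sum_jv_{n,j}\pi_j+2\theta+3\varepsilon^{-1}\theta\log D\quad\text{for all }n.$$

Adding the three kinds of indices proves (12).

Since $D_m\ge2^m$, the Borel–Cantelli lemma shows that almost surely (12) holds for all large $m$. Sum it over $m\ge m_0$, with $m_0$ large. For each $j$, the events of being marked are disjoint for different $m$. Hence the sum in (9) is at most, in absolute value,

$$\begin{aligned}\varepsilon BE|e|+\frac C\varepsilon\sum_{m\ge m_0}2^{-m}\log D_m&+\sum_jw_{n,j}|e_j|1_{\{w_j|e_j|>2^{-m_0}\}}\\&+\sum_jw_{n,j}E|e|1_{\{w_j|e|>2^{-m_0}\}}.\end{aligned}$$

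The third term tends to $0$ a.s. as $n\to\infty$. This follows from (3), because $M(2^{-m_0})<\infty$ and so only finitely many indicators are nonzero. The fourth term tends to $0$ by (3) and the Toeplitz lemma, because $w_j\to0$. Now let $m_0\to\infty$, using (10), and then let $\varepsilon\to0$ along a sequence. This proves (9), and part (a) follows.

**Part (b).** Here $w_{n,j}$ are the actual weights in (2). Let $(e_j')$ be an independent copy of $(e_j)$, and put $\tilde e_j=e_j-e_j'$. By (5), $Z_n=\sum_jw_{n,j}\tilde e_j\to0$ a.s. Changing the sign of one $\tilde e_j$ does not change the joint distribution. Hence $w_{n,j}\tilde e_j\to0$ a.s., which gives (3).

For independent symmetric random vectors, Lévy's inequality [11, Proposition 2.3] states that $P(\max_j\|X_j\|>\theta)\le2P(\|\sum_jX_j\|>\theta)$. Apply it to $X_j=(w_{n,j}\tilde e_j)_{m\le n\le m'}$ in the maximum norm, and let $m'\to\infty$. Since $w_{n,j}=0$ for $n<j$,

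$$P\Big(\sup_{j\ge m}w_j|\tilde e_j|>\theta\Big)\le2P\Big(\sup_{n\ge m}|Z_n|>\theta\Big)\to0\qquad(m\to\infty).$$

Thus $w_j\to0$, and $\sum_jP(w_j|\tilde e_j|>\theta)<\infty$ by the second Borel–Cantelli lemma. Choose $y$ with $P(|e|\le y)\ge\frac12$. Once $w_jy\le\theta$, we have $P(w_j|e|>2\theta)\le2P(w_j|\tilde e_j|>\theta)$. Hence $M(2\theta)<\infty$.

**Part (c).** If $N(t)=O(t^p)$, then $M(\theta)\le C(1+\theta^{-p}E|e|^p)$, and part (a) applies.

Conversely, (3) is necessary by part (b). If $N(t)\neq O(t^p)$, choose increasing $y_i\ge1$ with $N(y_i)\ge2^iy_i^p$. Let $e$ be symmetric with $P(|e|=y_i)=2^{-i}y_i^{-p}$ for $i\ge1$, and put any remaining mass at $0$. Then $E|e|^p<\infty$ and $M(1)=\infty$, so (5) fails by part (b).

**Part (d).** Put $h_m=\lfloor\frac14\log_2\Psi(2^{-m})\rfloor$. Then $\sum2^{-m}h_m=\infty$, and hence $\sum2^{-m}(h_m-h_{m-1})=\infty$. For $m\ge1$, let $s_m=\min(h_m-h_{m-1},2^{m-3})$ if this number is at least $m$, and $s_m=0$ otherwise. We still have $\sum2^{-m}s_m=\infty$. Moreover $s_m>0$ implies $m\ge6$, and $S_m:=s_1+\dots+s_m\le h_m$.

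Divide $\{m:s_m>0\}$ into consecutive finite groups $\Gamma$ with

$$\tfrac18\le\sum_{m\in\Gamma}2^{-m}s_m\le\tfrac14.$$

We build the design in stages, one for each group.

Let $\Gamma=\{m_1<\dots<m_q\}$. Choose a window $W=[x-a,x+a]$ in the interior of the cell that currently contains $x$, or inside $(0,1)$ at the first stage. Starting from the left, cut from $W$ a collection of *slots*: $s_m$ intervals of length $2a2^{-m}$ for each $m\in\Gamma$, said to be of class $m$. Divide the rest of $W$ into $2^{m_q}$ or $2^{m_q}+1$ equal *fillers*, so that $x$ is not an endpoint.

Add all the endpoints to the design, from left to right. The bandwidth changes to $a$ when the last of them is added; at the first stage it equals $a$ from the start.

To *refresh* a slot, add a design point slightly to the left of the leftmost design point in that half-open slot. The new point takes over almost the whole slot. We take the shifts so small that the superseded points of the stage have total weight at most $1/32$.

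Let $P_{q+1}$ be the empty procedure. Let $P_i$ consist of $4^{s_{m_i}}$ repetitions of the following: refresh all slots of class $m_i$, then run $P_{i+1}$. The stage ends after one run of $P_1$.

A slot point of class $m$ has $w_j\le2^{-m}$. Assign to class $m_q$ the filler points and the left endpoint of the next window; these have $w_j\le2^{-m_q}$. The left endpoint of the first window has weight zero. Every point eventually has weight zero, so (3) holds.

The number of points of class $m$ is at most

$$s_m(1+4^{S_m})+2^m+2\le8^{S_m},$$

because $S_m\ge m\ge6$. The number of points of class at most $m$ is therefore at most $2\cdot8^{S_m}\le16^{h_m}\le\Psi(2^{-m})$. Since $M(\theta)=\#\{j:w_j>\theta\}$ and $\Psi$ is nonincreasing, $M\le\Psi$.

In a given run of $P_i$, with $m=m_i$, the probability that no repetition gives errors $+1$ in all slots of class $m$ is

$$(1-2^{-s_m})^{4^{s_m}}\le\exp(-2^m).$$

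Take the first successful repetition in $P_1$, then the first successful repetition in the run of $P_2$ that it contains, and so on. With probability at least $1-\sum_{m\ge6}\exp(-2^m)\ge\frac12$, there is a time at which all current slot points have error $+1$.

The contribution of the fillers is constant during $P_1$, symmetric, and independent of this event. So, with probability at least $\frac14$, at some time during the stage

$$g_n(x)\ge\Big(\frac18-\frac1{32}\Big)-\frac1{32}=\frac1{16}.$$

The events constructed for different stages involve disjoint sets of errors. Hence $\limsup g_n(x)\ge\frac1{16}$ a.s., and the theorem is proved. ∎

**Proof of the Corollary.** Write $r_n=na_n$, and write $N_x$ and $M_x$ to show the dependence on $x$. In all cases $r_n\to\infty$ and $w_{n,j}\le\|k\|\delta_n/a_n\le C/r_n$, so (3) holds.

(a) We have $w_j\le Cj^{-1/p}$. Hence $N_x(t)=O(t^p)$, and part (c) of the theorem applies.

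(b) Let $t\ge1$. If $w_j>1/t$, then there is an $n\ge j$ with $r_n<C_1t$ and $|t_j-x|\le La_n+\delta_n\le Ca_n$. Call $\nu$ *active* if $r_n<C_1t$ for some $n\in[2^\nu,2^{\nu+1})$, and let $b_\nu$ be the largest $a_n$ among these $n$. Then $c\le2^\nu b_\nu\le C_1t$, and

$$N_x(t)\le\sum_{\nu\text{ active}}\#\{j<2^{\nu+1}:|t_j-x|\le Cb_\nu\}. \tag{14}$$

If $p>1$, the bandwidth condition allows at most $Ct^{p-1}$ active values. If $p=1$, then $2^\nu b_\nu\le2^{\nu(1-d)}\le C_1t$ for every active $\nu$. In both cases

$$\sum_{\nu\text{ active}}2^\nu b_\nu\le Ct^p.$$

When the spacings are at least $c/n$, the $\nu$-th term of (14) is at most $C2^\nu b_\nu$. Then $N_x(t)=O(t^p)$ at every $x$, and (5) follows.

In general, the integral of that term over $x$ is at most $C2^\nu b_\nu$. Hence $\int_0^1N_x(t)\,dx\le Ct^p$ for $t\ge1$, and $\int_0^1M_x(\theta)\,dx\le C\theta^{-p}$ for $\theta\le1$. By Jensen's inequality,

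$$\int_0^1\!\!\int_0^1\log\big(1+M_x(\theta)\big)\,dx\,d\theta\le\int_0^1\log(1+C\theta^{-p})\,d\theta<\infty.$$

So (4) holds at almost every $x$.

(c) Choose $b>0$ such that $k$ is bounded away from zero on $[-b,b]$.

For the first assertion, let $t_1,t_3,t_5,\dots$ run through the dyadic rationals of $(0,1)$ other than $\frac12$, in order of increasing denominator, and let $t_{2i}=\frac12+7^{-i}$. Then $\delta_n=O(1/n)$. The first $i$ dyadic points are at distance more than $1/(6i)$ from $\frac12$, and $7^{-i}<1/(6i)$. Hence

$$C_{2i,2i}\supset\Big(\frac12-\frac1{6i},\frac12\Big].$$

At $x=\frac12$ this gives $w_{2i}\ge c/r_{2i}$ for large $i$. Since $r_n$ is nondecreasing, $N_{1/2}(Cr_n)\ge n/2-C$. Thus $N_{1/2}(t)=O(t^p)$ would force $r_n\ge cn^{1/p}$, and part (c) of the theorem gives the assertion.

For the second assertion, let the design run through all dyadic rationals of $(0,1)$ in order of increasing denominator. Put

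$$R_\nu=r_{2^\nu-1},\qquad \tilde N(t)=\sum_{\nu:R_\nu\le t}R_\nu.$$

Fix $x\in(0,1)$, and let $n=2^\nu-1$ be large. At least $cR_\nu$ points with denominator exactly $2^\nu$ have their cells in $[x-ba_n,x+ba_n]$, and each has weight at least $c/R_\nu$. Hence

$$N_x(Ct)\ge c\tilde N(t)-C_x,$$

where only $C_x$ depends on $x$.

Suppose that $\tilde N(t)=O(t^p)$. Then $\#\{\nu:t/2<R_\nu\le t\}=O(t^{p-1})$. Summing over dyadic $t$, and using $p>1$, we get $\nu=O(R_\nu^{p-1})$. Since $r_n$ is nondecreasing, this is the bandwidth condition in (b).

If that condition fails, therefore, $\tilde N(t)\ne O(t^p)$. The construction in part (c) of the theorem then gives a symmetric $e$ with $E|e|^p<\infty$ and $E\tilde N(|e|)=\infty$. For this distribution $M_x(1/C)=\infty$ at every $x\in(0,1)$, and (5) fails by part (b) of the theorem. ∎
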